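\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\up}[1]{^{(#1)}}
\newcommand{\UCB}{\mathtt{UCB}}
\newcommand{\LCB}{\mathtt{LCB}}
\newcommand{\ms}{\tilde m^*}

\title{A Short Proof of Corrected Cost Complexity Bounds\\ for Multi-Fidelity Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

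\begin{document}
\maketitle

\begin{abstract}
We consider best arm identification with fixed confidence in multi-fidelity bandits.
The main theorem of Wang, Wu, Chen and Lui (2023) gives two bounds on the expected cost of an LUCB algorithm, one for each of two fidelity selection procedures.
A gap in its proof was reported by Poiani et al.\ (2024).
We show that the theorem cannot be proved as printed, because no algorithm satisfies either bound on all the instances it allows.
We then give a short, self-contained proof of a corrected theorem.
The LUCB framework is kept, the two procedures are replaced by one, and a single argument yields both bounds, in expectation and at every confidence level.
The corrected bounds carry explicit factors, which we show to be necessary.
If the algorithm's two input estimates are exact and the second-best arm does not attain its bias bounds, these factors equal one and we obtain exactly the printed bounds.
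\end{abstract}

\section{Introduction}

In best arm identification with fixed confidence, a learner samples \(K\) unknown distributions until it can name the one with the largest mean, with error probability at most \(\delta\)~\citep{evendar}.
In the multi-fidelity multi-armed bandit (\texttt{MF-MAB}) of \citet{kandasamy}, each arm can be sampled at \(M\) fidelities.
The cheaper fidelities are biased, and the aim is to keep the total cost small.

\citet{wang} approach this task with the LUCB algorithm of \citet{lucb} and two procedures for choosing fidelities, \textsc{Explore-A} and \textsc{Explore-B}.
Their Theorem~3.4 bounds the expected cost of both.
We take it as their main theorem; their lower bound and their regret results are not treated here.
Numbered references to their paper follow the arXiv version of June 2023.

\subsection{Contributions}

We do not prove Theorem~3.4 of \citep{wang} as printed, because it is false.
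In Section~\ref{sec:lower} we show that no algorithm satisfies its bounds in the stated generality.
We also show that the two original procedures miss the bounds even on instances where they can be attained.
A correct theorem therefore has to change both the bounds and the procedures.

In Sections~\ref{sec:design} and~\ref{sec:upper} we give such a theorem.
The simplification comes from making the fidelities chosen for an arm depend only on that arm's observations, and granting the same budget at every call.
Each arm then has its own waiting time until its confidence interval clears a fixed threshold, and the running time is bounded by the sum of these waiting times.
The two bounds follow from one inequality by two substitutions.
The proof is in Appendix~\ref{app:upper}.
Its only outside ingredient is Hoeffding's inequality, and it does not use the counterexamples.

\subsection{Related Works}

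Fixed-confidence identification in \texttt{MF-MAB} was studied by \citet{poiani22}, who analyze an elimination algorithm under a condition relating costs to biases.
After the paper of \citet{wang}, \citet{poiani24} gave a tight lower bound and an algorithm that matches it as \(\delta\to0\).
Their Appendix~D.6.2 points out that Step~3 of the proof in \citep{wang} does not cover the optimal arm.
It also shows that LUCB with oracle target fidelities can fail to stop.
They further prove that the earlier lower bounds can be loose by an unbounded factor, and our Example~2 is of the same kind.
More recent work treats two-fidelity minimax trees~\citep{chen} and regret with improving proxies~\citep{lu}.
We know of no earlier proof of a corrected form of Theorem~3.4 of \citep{wang}.

Our tools are known.
Comparing confidence intervals with a fixed threshold is due to \citet{lucb}, and ranking fidelities by an optimistic estimate of gap divided by root cost is due to \citet{wang}.
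\citet{poiani24} measure allocations in cost rather than in pulls.
Our fidelity search uses a fixed exploration parameter, as in UCB-E~\citep{audibert}.
Its iterated-logarithm bonus, and the way its analysis avoids a union bound, follow lil'UCB~\citep{lil}.
Restarting with doubled budgets is a standard way to control expected stopping times; see, for example, \citep{brake,yao}.

\section{Model}

There are \(K\ge2\) arms and \(M\) fidelities.
Pulling arm \(k\) at fidelity \(m\) costs \(\lambda\up m\), where \(0<\lambda\up1\le\dots\le\lambda\up M\).
It returns an independent sample from a distribution on \([0,1]\) with unknown mean \(\mu_k\up m\).
We write \(\mu_k=\mu_k\up M\) and, for the analysis, label the arms so that \(\mu_1>\mu_2\ge\dots\ge\mu_K\).
The learner knows the costs and numbers \(\zeta\up m\) with \(|\mu_k\up m-\mu_k|\le\zeta\up m\) and \(\zeta\up M=0\).
As in \citep{wang}, it also receives two \emph{inputs} \(\tilde\mu_1,\tilde\mu_2\in[0,1]\) with \(\tilde\mu_1\ge\mu_1\) and \(\tilde\mu_2\le\mu_2\).
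The inputs are \emph{exact} if both are equalities.

The total cost paid is \(\Lambda\), and \(\delta\in(0,1)\) is the allowed error probability.
Logarithms are natural unless a base is shown.
Unless we say otherwise, \(O(\cdot)\) and \(\Omega(\cdot)\) hide absolute constants.

\section{Best Arm Identification with Fixed Confidence}

We first recall the statement in \citep{wang}. Define
\[
\tilde\Delta_k\up m=
\begin{cases}
\tilde\mu_1-\mu_k\up m-\zeta\up m,&k\ne1,\\
\mu_1\up m-\zeta\up m-\tilde\mu_2,&k=1,
\end{cases}
\qquad
r_k\up m=\frac{\tilde\Delta_k\up m}{\sqrt{\lambda\up m}},
\qquad
r_k^*=\max_m r_k\up m>0,
\]
and let \(\ms_k\) attain this maximum.
Define \(\Delta_k\up m\) and \(m_k^*\) in the same way, with \(\mu_1,\mu_2\) in place of the inputs. Put
\[
\tilde H=\sum_k(r_k^*)^{-2},\qquad
\tilde G_k=\sum_{m\ne\ms_k}(r_k^*-r_k\up m)^{-2},\qquad
\tilde G=\sum_k\tilde G_k,\qquad
S=\sum_m\frac{\lambda\up m}{\lambda\up1}.
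\]
Fix \(L\ge4KM\) and write
\[
\Phi(h,g)=h\log\frac{L(h+g)}{\lambda\up1\delta}+g\log\log\frac{L(h+g)}{\lambda\up1\delta}.
\]
The hypotheses of \citep{wang}, from its Section~3.2.2 and Assumption~3.3, are
\begin{equation}\label{eq:hyp}
\Delta_k\up{\ms_k}>0\ \text{ for all }k,
\qquad
\mu_k\up{m_k^*}+\zeta\up{m_k^*}\le\mu_2\ \text{ for all }k\ne1.
\end{equation}
Under them, Theorem~3.4 there asserts that LUCB outputs arm \(1\) with probability at least \(1-\delta\), and that
\begin{align}
\E[\Lambda]&=O\big(\Phi(\tilde H,\tilde G)\big)&&\text{with \textsc{Explore-A}},\tag{A}\label{eq:A}\\
\E[\Lambda]&=O\big(\Phi(S\tilde H,0)\big)&&\text{with \textsc{Explore-B}}.\tag{B}\label{eq:B}
\end{align}

\subsection{Cost Complexity Lower Bound}\label{sec:lower}

The corrections to these bounds involve the ratios
\[
\kappa_B=\frac{\tilde\mu_1-\tilde\mu_2}{\mu_1-\mu_2},
\qquad
\kappa_A=
\begin{cases}
\kappa_B,&\text{if }\ms_2=M,\\
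(\tilde\mu_1-\tilde\mu_2)/\Delta_1\up{\ms_1},&\text{otherwise.}
\end{cases}
\]
Call an algorithm \emph{\(\delta\)-correct} if it outputs the optimal arm with probability at least \(1-\delta\) on every instance satisfying~\eqref{eq:hyp}, in whatever order the arms are presented.
The next result is proved in Appendix~\ref{app:lower}.

\begin{proposition}[No algorithm satisfies the printed bounds]\label{prop:lower}
For every \(0<\epsilon\le0.01\) there are three instances with \(K=2\), \(M\le3\) and \(\tilde G<\infty\) that satisfy~\eqref{eq:hyp} and on which, for \(\delta\le1/4\), every \(\delta\)-correct algorithm has
\[
\E[\Lambda]=\Omega\big(\epsilon^{-2}\tilde H\log(1/\delta)\big).
\]
In Example~1, \(M=1\) and \(\kappa_A=\kappa_B=1/(2\epsilon)\).
In Example~2, the inputs are exact and \(\kappa_A=1/(5\epsilon)\).
In Example~3, \(\kappa_A=2\) and \(\ms_2\ne m_2^*\).
\end{proposition}

As \(\delta\to0\) we have \(\Phi(h,g)\sim h\log(1/\delta)\).
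So all three examples refute~\eqref{eq:A}, and Example~1 also refutes~\eqref{eq:B}.
The original procedures have further defects of their own, which are proved in Appendix~\ref{app:original}.

\begin{proposition}[The original procedures must be changed]\label{prop:original}
Among instances with \(K=M=2\) that satisfy~\eqref{eq:hyp} and have exact inputs and \(\kappa_A=\kappa_B=1\), the ratio \(\E[\Lambda]/\Phi(\tilde H,\tilde G)\) is unbounded for \textsc{Explore-A}.
On one such instance, \textsc{Explore-B} has \(\E[\Lambda]=\infty\) for every \(\delta\).
\end{proposition}

\subsection{Algorithm Design}\label{sec:design}

\subsubsection{LUCB Algorithmic Framework}

Algorithm~\ref{alg:lucb} is the framework of \citep{wang}.
Let \(N_{k,t}\up m\) and \(\hat\mu_{k,t}\up m\) be the number and the average of all observations of \((k,m)\) made before round \(t\).
With \(\beta(n,t)=\sqrt{\log(Lt^4/\delta)/n}\) and \(\beta(0,t)=\infty\), set
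\begin{align*}
\UCB_{k,t}&=\min_m\big(\hat\mu_{k,t}\up m+\zeta\up m+\beta(N_{k,t}\up m,t)\big),\\
\LCB_{k,t}&=\max_m\big(\hat\mu_{k,t}\up m-\zeta\up m-\beta(N_{k,t}\up m,t)\big).
\end{align*}
The pseudocode in \citep{wang} leaves the update of \(t\) implicit.
We let \(t\) count rounds and, as in the proof there, apply the stopping test to the current top two arms.

\begin{algorithm}[ht]
\caption{LUCB framework of \citep{wang}}\label{alg:lucb}
\begin{algorithmic}[1]
\For{\(t=1,2,\dots\)}
\State \(\ell_t\gets\argmax_k\UCB_{k,t}\) and \(u_t\gets\argmax_{k\ne\ell_t}\UCB_{k,t}\)
\State \textbf{if} \(\LCB_{\ell_t,t}>\UCB_{u_t,t}\) \textbf{then} stop and output \(\ell_t\)
\State \textsc{Explore}(\(u_t\)) and \textsc{Explore}(\(\ell_t\))
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Exploration Procedure}

In Algorithm~\ref{alg:explore}, each arm follows its own infinite \emph{script} of pulls, and each call lets the script spend \(\lambda\up1\) more.
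The script consists of \emph{runs} with doubling budgets.
A run has three parts with equal budgets.
The first samples the highest fidelity.
The second searches for the best fidelity as if the arm were suboptimal, and the third does so as if it were optimal.
The analysis uses only one of the three parts, and the other two cost a constant factor.

\begin{algorithm}[ht]
\caption{One exploration procedure for both bounds, with \(\gamma_i=32\log(6i+6)\)}\label{alg:explore}
\begin{algorithmic}[1]
\Procedure{Explore}{$k$}\Comment{the \(n\)-th call for arm \(k\)}
\State Resume \textsc{Script}(\(k\))
\State Pause it before the first pull that would take the total spent on arm \(k\) above \(n\lambda\up1\)
\EndProcedure
\Procedure{Script}{$k$}
\For{\(i=0,1,2,\dots\)}\Comment{run \(i\)}
\State Pull \((k,M)\) exactly \(\lfloor2^i\lambda\up1/\lambda\up M\rfloor\) times
\State \textsc{Search}(\(k,\,i,\,y\mapsto\tilde\mu_1-y\))
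\State \textsc{Search}(\(k,\,i,\,y\mapsto y-\tilde\mu_2\))
\EndFor
\EndProcedure
\Procedure{Search}{$k,i,f$}
\State \(n_m\gets0\) and \(y_m\gets0\) for all \(m\)\Comment{counts and averages within this search}
\Loop
\State Select \(m\) maximizing the index \(\big(f(y_m)-\zeta\up m+\sqrt{\gamma_i/(n_m+1)}\big)/\sqrt{\lambda\up m}\)
\State \textbf{if} a pull at \(m\) would take the cost of this search above \(2^i\lambda\up1\) \textbf{then return}
\State Pull \((k,m)\) and update \(n_m\) and \(y_m\)
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Cost Complexity Upper Bound Analysis}\label{sec:upper}

Only the first bound needs an assumption.

\begin{assumption}\label{asp}
\(\Delta_1\up{\ms_1}>0\), and \(\mu_k\up{\ms_k}+\zeta\up{\ms_k}\le\mu_2\) for all \(k\ne1\).
\end{assumption}

This is~\eqref{eq:hyp} with \(\ms_k\) in place of \(m_k^*\).
The proof in \citep{wang} uses these two fidelities interchangeably, and they coincide for exact inputs.
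Example~3 shows that~\eqref{eq:hyp} itself would not suffice for~\eqref{eq:A2} below.

\begin{theorem}[Corrected cost complexity upper bounds]\label{thm:main}
Let \(L\ge4KM\).
On every instance, Algorithm~\ref{alg:lucb} with Algorithm~\ref{alg:explore} outputs arm \(1\) with probability at least \(1-\delta\). Its cost satisfies
\begin{align}
\E[\Lambda]&=O\big(\Phi(\kappa_A^2\tilde H,\tilde G)\big)&&\text{under Assumption~\ref{asp}},\tag{A$'$}\label{eq:A2}\\
\E[\Lambda]&=O\big(\Phi(\kappa_B^2S\tilde H,0)\big)&&\text{on every instance}.\tag{B$'$}\label{eq:B2}
\end{align}
\end{theorem}

\begin{remark}[Comparison to the printed bounds]
Whenever \(\kappa_A\) and \(\kappa_B\) are bounded, \eqref{eq:A2} and \eqref{eq:B2} are \eqref{eq:A} and \eqref{eq:B}, including the \(\log\log\) term.
Exact inputs give \(\kappa_B=1\).
Under Assumption~\ref{asp}, \(\kappa_A=\kappa_B\) unless \(\mu_2\up m=\mu_2-\zeta\up m\) for some \(m<M\), that is, unless arm \(2\) lies on the boundary of the model.
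Examples~1 and~2 show that neither factor can be dropped, and that the exponent \(2\) cannot be lowered.
\end{remark}

\begin{remark}[Comparison to the original argument]
The argument in \citep[Appendix~C.2]{wang} has a four-case analysis, separate tail estimates for crossing and for undecided arms, and then a lemma and an implicit inequality in \(\Lambda\) for each procedure.
Here the case analysis takes two lines and one tail estimate serves both purposes.
One integral replaces the implicit inequalities.
The second bound needs no analysis of its own, since it already follows from the pulls at the highest fidelity.
Our proof also bounds the expectation itself, whereas the original argument bounds the cost on an event of high probability.
\end{remark}

\section{Future Directions}

Our constants are large, and we have not tested the procedure numerically.
It would be useful to know whether the restarts can be removed while keeping a short proof.
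It is also natural to ask for a bound with the second term of~\eqref{eq:A2} that needs no inputs; the algorithm of \citet{poiani24} needs none, but its guarantee is asymptotic.

\appendix
\section*{Supplementary Materials}

\section{Proofs for Best Arm Identification with Fixed Confidence}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We apply Lemma~1 of \citet{kaufmann}, treating each pair \((k,m)\) as an arm.
Let \(\nu,\nu'\) be instances whose corresponding distributions are mutually absolutely continuous.
The lemma says that for every almost surely finite stopping time \(\sigma\) and every event \(\mathcal E\) determined by time \(\sigma\),
\[
\sum_{k,m}\E_\nu[N_k\up m(\sigma)]\,\KL\big(\nu_k\up m,{\nu'}_k\up m\big)\ge\kl\big(\P_\nu(\mathcal E),\P_{\nu'}(\mathcal E)\big).
\]
Here \(N_k\up m(\sigma)\) counts pulls and \(\kl\) is the binary relative entropy.
Suppose that both instances satisfy~\eqref{eq:hyp} and have different optimal arms.
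Let \(\sigma\) be the algorithm's stopping time truncated at \(n\), let \(\mathcal E\) be the event that it has output the optimal arm of \(\nu\) by then, and let \(n\to\infty\).
For a \(\delta\)-correct algorithm with \(\delta\le1/4\), this gives
\begin{equation}\label{eq:change}
I\cdot\E_\nu[\Lambda]\ge\kl(1-\delta,\delta)=\Omega(\log(1/\delta)),
\qquad
I=\max_{k,m}\frac{\KL(\nu_k\up m,{\nu'}_k\up m)}{\lambda\up m}.
\end{equation}

\begin{table}[ht]
\centering\small
\caption{Three pairs of Bernoulli instances. Costs, biases, means and gaps are listed by fidelity.}\label{tab}
\begin{tabular}{llll}
\toprule
&Example 1&Example 2&Example 3\\
\midrule
\(\lambda\)&\(1\)&\((1,\ \epsilon^{-2},\ \epsilon^{-4})\)&\((1,\ \epsilon^{-2})\)\\
\(\zeta\)&\(0\)&\((0.3,\ 0.2,\ 0)\)&\((0.2,\ 0)\)\\
\(\tilde\mu_1,\ \tilde\mu_2\)&\(1,\ 0\)&\(0.6,\ 0.4\)&\(0.8,\ 0.4\)\\
\(\nu\), first arm&\(0.5+\epsilon\)&\((0.7+\epsilon,\ 0.5,\ 0.6)\)&\((0.8,\ 0.6)\)\\
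\(\nu\), second arm&\(0.5-\epsilon\)&\((0.5,\ 0.2,\ 0.4)\)&\((0.4-\epsilon^2,\ 0.4)\)\\
\(\nu'\), first arm&\(0.5-\epsilon\)&\((0.7+\epsilon,\ 0.5,\ 0.4+\epsilon)\)&\((0.8,\ 0.6)\)\\
\(\nu'\), second arm&\(0.5+\epsilon\)&\((0.5,\ 0.2+2\epsilon,\ 0.4+2\epsilon)\)&\((0.4+\epsilon^2,\ 0.6+\epsilon^2)\)\\
\midrule
\(\tilde\Delta_1\) in \(\nu\)&\(0.5+\epsilon\)&\((\epsilon,\ -0.1,\ 0.2)\)&\((0.2,\ 0.2)\)\\
\(\tilde\Delta_2\) in \(\nu\)&\(0.5+\epsilon\)&\((-0.2,\ 0.2,\ 0.2)\)&\((0.2+\epsilon^2,\ 0.4)\)\\
\(\ms_1,\ \ms_2,\ m_2^*\) in \(\nu\)&\(1,\ 1,\ 1\)&\(1,\ 2,\ 2\)&\(1,\ 1,\ 2\)\\
\(\tilde H\) in \(\nu\)&\(\le8\)&\(26\epsilon^{-2}\)&\(\le50\)\\
\(I\)&\(O(\epsilon^2)\)&\(O(\epsilon^4)\)&\(O(\epsilon^2)\)\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the instances.
Each \(\nu\) satisfies~\eqref{eq:hyp}, and its maximizers \(\ms_k\) are unique, so \(\tilde G<\infty\).
In each \(\nu'\) the second arm is optimal, and the bias bounds and the inputs remain valid.
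All gaps of \(\nu'\) at fidelities \(m<M\) are negative, so \(m_k^*=\ms_k=M\) and~\eqref{eq:hyp} holds there too.
The last row follows from \(\kl(p,q)\le(p-q)^2/(q(1-q))\).
In every case \(I\tilde H=O(\epsilon^2)\), and~\eqref{eq:change} gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

We use Hoeffding's inequality in its maximal form~\citep[\S2]{hoeffding}.
For independent \(X_j\in[0,1]\) with mean \(\mu\), and \(v>0\),
\begin{equation}\label{eq:hoeffding}
\P\Big(\max_{n\le N}\Big|\sum_{j\le n}(X_j-\mu)\Big|\ge v\Big)\le2e^{-2v^2/N}.
\end{equation}

\paragraph{Notation.}
Fix a threshold \(c\) and fidelities \(m_k\in\{\ms_k,M\}\) such that the margins
\[
d_1=\mu_1\up{m_1}-\zeta\up{m_1}-c,
\qquad
d_k=c-\mu_k\up{m_k}-\zeta\up{m_k}\quad(k\ne1)
\]
are all positive. Then \(\mu_2<c<\mu_1\) and \(d_k\le1\).
Let \(h_k=\lambda\up{m_k}/d_k^2\).
Let \(g_k=0\) if \(m_k=M\), and \(g_k=\tilde G_k\) otherwise.
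With \(h=\sum_kh_k\) and \(g=\sum_kg_k\), which we may assume finite, Steps~1--3 prove
\begin{equation}\label{eq:master}
\E[\Lambda]=O(\Phi(h,g)).
\end{equation}
Step~4 chooses \(c\) and the \(m_k\).

Let \(\tau\) be the number of rounds in which \textsc{Explore} is called, so that \(\Lambda\le2\lambda\up1\tau\).
A script depends only on its own observations, so we may generate all scripts in advance.
The runs of a script are independent, because each uses only its own observations.

\paragraph{Step 1. Bound \(\tau\) by a sum over arms.}
Call round \(t\) \emph{bad} if, for some \(k,m\) and \(1\le n\le t\), the average of the first \(n\) samples of \((k,m)\) differs from \(\mu_k\up m\) by more than \(\beta(n,t)\).
(If a script draws fewer samples, add independent ones.)
By~\eqref{eq:hoeffding}, round \(t\) is bad with probability at most
\[
2KMt\,\Big(\frac{\delta}{Lt^4}\Big)^2\le\frac{\delta}{2t^7}.
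\]
Let \(D\) be the last bad round, or \(0\) if there is none.
Then \(\P(D>0)\le\delta\) and \(\E[D^2]\le\sum_tt^{-5}/2\le1\).
Since \(N_{k,t}\up m\le t\), every round \(t>D\) has \(\LCB_{k,t}\le\mu_k\le\UCB_{k,t}\) for all \(k\).
In particular, if \(D=0\), the algorithm can output only arm \(1\).

Fix a real \(T\ge1\) and put \(b=\log(LT^4/\delta)\).
Call arm \(k\) \emph{settled} once it has more than \(4b/d_k^2\) samples at fidelity \(m_k\).
In a round with \(D<t\le T\), a settled arm has radius less than \(d_k/2\) at that fidelity.
Hence \(\UCB_{k,t}<c\) if \(k\ne1\), and \(\LCB_{k,t}>c\) if \(k=1\).

Suppose that \(\ell_t\) and \(u_t\) are both settled in such a round.
Then \(\UCB_{\ell_t,t}\ge\UCB_{1,t}\ge\mu_1>c\) forces \(\ell_t=1\).
Thus \(\LCB_{\ell_t,t}>c>\UCB_{u_t,t}\), and the algorithm stops.

So in every round with \(D<t\le T\), the algorithm either stops or calls an unsettled arm.
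Let \(R_k\) be the smaller of \(T\) and the number of calls needed to settle arm \(k\). We have shown that
\begin{equation}\label{eq:sum}
\tau>T\quad\Longrightarrow\quad T\le1+D+\sum_kR_k.
\end{equation}

\paragraph{Step 2. Bound the waiting time of one arm.}
The following lemma is proved after Step~4.

\begin{lemma}\label{lem}
With probability at least \(7/8\), run \(i\) of arm \(k\) pulls fidelity \(m_k\) at least \((2^i\lambda\up1-32\gamma_ig_k)/\lambda\up{m_k}-1\) times.
\end{lemma}

Put
\[
s_k=\frac{5h_kb+2^{10}g_k\log(6b)}{\lambda\up1}\ge1.
\]
If \(2^i\le T\), then \(i+1\le b\), so \(\gamma_i\le32\log(6b)\).
By the lemma, a run with \(s_k\le2^i\le T\) makes at least \(5b/d_k^2-1>4b/d_k^2\) pulls at \(m_k\), and so settles the arm, with probability at least \(7/8\).

Runs \(0,\dots,i\) together cost at most \(6\cdot2^i\lambda\up1\), so their pulls are all made within \(6\cdot2^i\) calls.
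Given \(x\ge1\), choose integers \(i,j\ge0\) with \(s_k\le2^i<2s_k\) and \(2^j\le x<2^{j+1}\).
If \(R_k>12s_kx\), then \(T\ge R_k>6\cdot2^{i+j}\), and runs \(i,\dots,i+j\) have all failed.
By independence,
\(\P(R_k>12s_kx)\le8^{-j-1}\le x^{-3}\).
Hence \(\E[R_k^2]\le3(12s_k)^2\le(21s_k)^2\).

\paragraph{Step 3. Integrate the tail of \(\tau\).}
By~\eqref{eq:sum}, Markov's inequality and the triangle inequality in \(L^2\),
\[
\P(\tau>T)\le T^{-2}\Big(2+21\sum_ks_k\Big)^2.
\]
Let \(a=\log\frac{L(h+g)}{\lambda\up1\delta}\) and \(T_0=\Phi(h,g)/\lambda\up1=(ha+g\log a)/\lambda\up1\).
Since \(h\ge2\lambda\up1\) and \(L\ge8\), we have \(a\ge\log16>e\), \(L/\delta\le e^a\), and \(1\le T_0\le ae^a\le e^{2a}\).
For \(T=xT_0\) with \(x\ge1\), it follows that
\[
b\le9a(1+\log x)
\qquad\text{and}\qquad
\log(6b)\le5(1+\log x)\log a.
\]
Therefore \(\sum_ks_k=O((1+\log x)T_0)\), and
\[
\E[\tau]\le T_0+T_0\int_1^\infty\P(\tau>xT_0)\,dx
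\le T_0+O(T_0)\int_1^\infty\frac{(1+\log x)^2}{x^2}\,dx=O(T_0).
\]
This proves~\eqref{eq:master}.

\paragraph{Step 4. Read off the two bounds.}
In each choice below, \(\Delta_1\up{m_1}>0\) and \(\mu_k\up{m_k}+\zeta\up{m_k}\le\mu_2\) for \(k\ne1\).
Take \(c=\mu_2+\Delta_1\up{m_1}/2\), so that \(d_k\ge d_1=\Delta_1\up{m_1}/2>0\) for all \(k\).
Put \(\kappa=(\tilde\mu_1-\tilde\mu_2)/\Delta_1\up{m_1}\ge1\).
Since \(\tilde\mu_2\le c\le\tilde\mu_1\),
\[
\tilde\Delta_k\up{m_k}\le d_k+\tilde\mu_1-\tilde\mu_2\le3\kappa d_k,
\qquad\text{so}\qquad
h_k\le9\kappa^2\lambda\up{m_k}/(\tilde\Delta_k\up{m_k})^2.
\]

For~\eqref{eq:B2}, take every \(m_k=M\). Then \(g=0\) and \(\kappa=\kappa_B\).
Since \(\tilde\Delta_k\up M\ge\tilde\Delta_k\up{\ms_k}>0\) and \(\lambda\up M\le S\lambda\up{\ms_k}\), we get \(h\le9\kappa_B^2S\tilde H\).
This choice is available on every instance.
Hence \(\tau<\infty\) almost surely, and by Step~1 the output is arm \(1\) with probability at least \(1-\delta\).

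For~\eqref{eq:A2}, take \(m_k=\ms_k\) for \(k\ne1\).
If \(\ms_2\ne M\), take \(m_1=\ms_1\).
If \(\ms_2=M\), take \(m_1=M\), which gives \(d_1=d_2\) and \(h_1=h_2\).
In both cases \(\kappa=\kappa_A\), \(h\le18\kappa_A^2\tilde H\) and \(g\le\tilde G\).

Both bounds now follow from~\eqref{eq:master}, since \(\Phi\) is increasing and a constant factor in \(h\) changes it by at most a constant factor.\qed

\begin{proof}[Proof of Lemma~\ref{lem}]
If \(m_k=M\), the first part of the run suffices.
Otherwise \(m_k=\ms_k\), and we consider the first search if \(k\ne1\) and the second if \(k=1\).
Draw \(2^i\) samples for this search at each fidelity in advance; it cannot use more.
Let \(y_{m,n}\) be the average of the first \(n\) of them at fidelity \(m\), with \(y_{m,0}=0\), and set
\[
Z_m=\max_{0\le n\le2^i}\sqrt{n+1}\,\big|y_{m,n}-\mu_k\up m\big|.
\]
Suppose \(Z_m^2>z\ge1\).
Then, for some \(j\in\{0,\dots,i\}\) and \(2^j\le n<2^{j+1}\), the centered sum of the first \(n\) samples exceeds \(n\sqrt{z/(n+1)}\ge\sqrt{2^{j-1}z}\) in absolute value.
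By~\eqref{eq:hoeffding}, \(\P(Z_m^2>z)\le(2i+2)e^{-z/2}\).
Integrating from \(z=2\log(2i+2)\) gives
\[
\E[Z_m^2]\le2\log(2i+2)+2\le\gamma_i/16.
\]
Consequently
\[
W=\sum_{m\ne m_k}\frac{(Z_m+\sqrt{\gamma_i})^2}{(r_k^*-r_k\up m)^2}
\qquad\text{satisfies}\qquad
\E[W]\le2\gamma_ig_k.
\]
By Markov's inequality, applied twice, with probability at least \(7/8\) we have both \(Z_{m_k}\le\sqrt{\gamma_i}\) and \(W\le32\gamma_ig_k\).

On this event the index of \(m_k\) is always at least \(r_k^*\).
Let \(q_m\) count the selections of \(m\), including the final selection of the search, which is not followed by a pull.
At the last selection of a fidelity \(m\ne m_k\), it had \(q_m-1\) samples and the largest index. Hence
\[
r_k^*\le r_k\up m+\frac{Z_m+\sqrt{\gamma_i}}{\sqrt{\lambda\up mq_m}}.
\]
Rearranging and summing gives \(\sum_{m\ne m_k}\lambda\up mq_m\le W\le32\gamma_ig_k\).
The search ends with \(\sum_m\lambda\up mq_m>2^i\lambda\up1\), and it has pulled \(m_k\) at least \(q_{m_k}-1\) times.
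The claim follows.
\end{proof}

\section{The Original Procedures: Proof of Proposition~\ref{prop:original}}\label{app:original}

Write \(x=\log(L/\delta)\).
In \citep{wang}, the \emph{score} of fidelity \(m\) is \((\hat\mu_k\up m-\zeta\up m-\tilde\mu_2)/\sqrt{\lambda\up m}\) for the arm \(k=\ell_t\), and \((\tilde\mu_1-\hat\mu_k\up m-\zeta\up m)/\sqrt{\lambda\up m}\) for any other arm.
The two procedures are as follows.
\begin{itemize}
\item \textsc{Explore-A} makes one pull, at the fidelity that maximizes the score plus \(\sqrt{2\log N_k/(\lambda\up mN_k\up m)}\), where \(N_k=\sum_mN_k\up m\). As usual, unsampled fidelities go first.
\item \textsc{Explore-B} pulls every fidelity once per call, until the largest score exceeds \(3\sqrt{x/(\lambda\up1N_k\up m)}\). From then on it pulls only the fidelity that had this score.
\end{itemize}
Both examples have \(K=M=2\) and
\[
\mu_1=\tilde\mu_1=\tfrac34,\qquad
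\mu_2=\tilde\mu_2=\tfrac14,\qquad
\mu_2\up1=\zeta\up1=\tfrac12,\qquad
\lambda\up1=1.
\]
Then \(\ms_2=m_2^*=2\), so~\eqref{eq:hyp} holds and \(\kappa_A=\kappa_B=1\).

\paragraph{\textsc{Explore-A}.}
Let the rewards be deterministic, with \(\mu_1\up1=3/4+\epsilon\) and \(\lambda\up2=\epsilon^{-2}\), where \(0<\epsilon<1/4\).
Then \(\tilde H=5\epsilon^{-2}\) and \(\tilde G<\infty\).
Fix \(\epsilon\), let \(\delta\to0\), and consider rounds \(t\le x/\epsilon^2\).
Constants in this example may depend on \(\epsilon\).

A fidelity whose score is lower than the other's by a fixed amount is chosen only while it has \(O(\log x)\) samples.
The scores of arm \(2\) are \((-1/4,\epsilon/2)\) or \((-1/4,0)\), depending on its role.
So all but \(O(\log x)\) of its pulls are at fidelity \(2\).
For \(t\ge\sqrt x\) this gives
\[
\UCB_{1,t}-\UCB_{2,t}\ge\tfrac12+\beta(t,t)-\beta(t-O(\log x),t)\ge\tfrac12-O(x^{-1/4}\log x)>0.
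\]
From round \(\sqrt x\) on, therefore, \(\ell_t=1\) and the scores of arm \(1\) are \((\epsilon,\epsilon/2)\).
Hence arm \(1\) has only \(O(\sqrt x)\) samples at fidelity \(2\), and its radius there tends to infinity.
Its radius at fidelity \(1\) is at least \(\sqrt{x/t}\ge\epsilon\).
Both arms' intervals thus contain \(1/4\), and the algorithm does not stop in these rounds.

The pulls of arm \(2\) alone cost \((1-o(1))x\epsilon^{-4}\), while \(\Phi(\tilde H,\tilde G)\sim5x\epsilon^{-2}\).
Since \(\epsilon\) can be arbitrarily small, the ratio is unbounded.

\paragraph{\textsc{Explore-B}.}
Let \(\lambda\up2=4\).
At fidelity \(1\), both arms are Bernoulli with mean \(1/2\).
At fidelity \(2\), arm \(1\) is uniform on \(\{0.55,0.95\}\) and arm \(2\) is uniform on \(\{0,0.5\}\).
Let \(n=\lfloor144x\rfloor+1\).
With probability \(2^{-4n}\), the first \(n\) samples at fidelities \((1,2)\) all equal \((1,0.55)\) for arm \(1\) and \((0,0.5)\) for arm \(2\).
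We work on this event.

The intervals at fidelity \(1\) always contain \(1/2\), because \(\zeta\up1=1/2\).
So do those at fidelity \(2\) while it has at most \(n\) samples, since the radius is then at least \(\sqrt{x/n}>0.05\).
The algorithm cannot stop while this holds.

In rounds \(2,\dots,n\) we have \(\UCB_{1,t}=\UCB_{2,t}+0.05\), so \(\ell_t=1\).
The scores are then \((0.25,0.15)\) for arm \(1\) and \((0.25,0.125)\) for arm \(2\).
Both arms commit to fidelity \(1\) in round \(n\), so fidelity \(2\) is never sampled again and the algorithm never stops.
This has positive probability, so \(\E[\Lambda]=\infty\).\qed

\end{document}
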